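\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Tail conditional expectations of sums of independent $[0,1]$-valued variables: the binomial law is extremal at integer thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S$ be a sum of $n$ independent $[0,1]$-valued random variables, let $B$ be binomial with $n$ trials, and let $0\le k<n$ be an integer. We prove that $0<\PP[S>k]\le\PP[B>k]$ implies $\EE[S\mid S>k]\le\EE[B\mid B>k]$, whatever the means of the summands. This determines the largest expected shortfall compatible with a given integer value at risk, and gives the optimal lower bound on $\PP[S>k]$ in terms of $\EE[(S-k)_+]$. If instead $\EE[S]\le\EE[B]$, the comparison extends to all convex non-decreasing functions and to negatively associated summands. We also show that the Poisson law gives the sharp bound, at integer thresholds, on the tail conditional expectation of a real-valued self-bounding function with a given mean.
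\end{abstract}

\section{Prologue and main results}

We write $\Bin(n,p)$, $\Poi(\mu)$ and $\Be(s,t)$ for binomial, Poisson and beta random variables, always with $0<p<1$ and $\mu,s,t>0$. Equality in distribution is written $X\sim Y$, and $x_+=\max\{x,0\}$. The subject of this article is the \emph{tail conditional expectation} $\EE[S\mid S>k]$, where $S$ is a sum of random variables with values in $[0,1]$. This quantity is a standard measure of risk, and because of the identity
\begin{equation}\label{quotient}
\PP[S>k]=\frac{\EE[(S-k)_+]}{\EE[S\mid S>k]-k},
\end{equation}
every upper bound on it is also a lower bound on the tail.

Pelekis \cite{Pelekis} proved that if $B\sim\Bin(n,p)$, $Y\sim\Poi(\mu)$ and $k\ge0$ is an integer, then
\begin{align}
\EE[B\mid B>k]&\le k+1+\frac{(n-k-1)p}{k+1-np+p}, &&\text{for } np<k+1\le n,\label{pelbin}\\
\EE[Y\mid Y>k]&\le k+1+\frac{\mu}{k+2-\mu}, &&\text{for } \mu\le k+1,\label{pelpoi}
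\end{align}
and deduced lower bounds on binomial and Poisson tails. Related arguments are used in \cite{PelekisRamon} for the binomial law and in \cite{AiPelekis} for the hypergeometric law, whose tail conditional expectation at the mean is compared there with the binomial one. These results depend on the explicit form of the distribution. We ask whether they have counterparts for arbitrary sums of bounded random variables.

Without conditioning, the passage from the binomial law to a general sum is classical. If $S$ is a sum of $n$ independent $[0,1]$-valued random variables and $\EE[S]=np$, then the results of Hoeffding \cite{Hoeffding56,Hoeffding63} give
\begin{equation}\label{hoeffding}
\EE[\varphi(S)]\le\EE[\varphi(B)],\quad\text{for every convex }\varphi .
\end{equation}
By Shao \cite{Shao}, the same holds for negatively associated summands. Bentkus \cite{Bentkus} used comparisons of this kind to bound the tail of $S$ by a constant multiple of the binomial tail. However, the mean excess over $k$ is the quotient of $\EE[(S-k)_+]$ and $\PP[S>k]$, and \eqref{hoeffding} controls only the numerator. In fact \eqref{hoeffding} remains true in a martingale setting where its conditional version is false; see Section \ref{sec:compare}.

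General information on conditioned tails is provided by the local tail bounds of Devroye and Lugosi \cite{DevroyeLugosi}, for functions of independent variables that are uniform on a finite set, and by those of Keller and Klein \cite{KellerKlein}, for independent sums. These hold up to numerical constants and do not identify an extremal law. For independent summands with values in $\{0,1\}$, exact comparisons with the binomial law follow from Newton's inequalities and relative log-concavity (cf.\ \cite{Whitt}), and we regard that case as known. A sum of $[0,1]$-valued variables need not be lattice valued or log-concave, and we are not aware of an earlier exact result in this generality.

Our main result solves the extremal problem at every integer threshold. It assumes nothing about the means.

\begin{theorem}\label{main}
Let $S$ be a sum of $n$ independent random variables with values in $[0,1]$, and fix $k\in\{0,\ldots,n-1\}$. Let $B\sim\Bin(n,p)$ or $B\sim\Poi(\mu)$. If $0<\PP[S>k]\le\PP[B>k]$, then
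\[ \EE[S\mid S>k]\le\EE[B\mid B>k]. \]
Furthermore, if $\EE[(S-k)_+]\ge\EE[(B-k)_+]$, then
\[ \PP[S>k]\ge\PP[B>k]. \]
\end{theorem}

Both statements are equalities when $S\sim B\sim\Bin(n,p)$. Moreover, the sums $k+s(B-k)$ with $0<s\le1$ have the same tail at $k$ as $B$ and attain every value in $(k,\EE[B\mid B>k]]$. So the theorem describes all possible values of the tail conditional expectation at a given tail probability in $(0,1)$. A version for real thresholds is proved in Theorem \ref{general}.

Theorem \ref{main} can be restated in the language of risk. The value at risk of $S$ at level $\varepsilon\in(0,1)$ is at most $k$ when $\PP[S>k]\le\varepsilon$, and the expected shortfall of $S$ is $\min_t\{t+\EE[(S-t)_+]/\varepsilon\}$ (see \cite{RockafellarUryasev}). If $\PP[B>k]=\varepsilon$, this minimum is attained for $B$ at $t=k$. Hence, \emph{among all sums of $n$ independent $[0,1]$-valued risks with value at risk at most $k$, the binomial law with $\PP[B>k]=\varepsilon$ has the largest expected shortfall}.

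When the mean is known, the whole of \eqref{hoeffding} for non-decreasing $\varphi$ survives conditioning, however rare the conditioning event. Recall from \cite{JoagDevProschan} that $X_1,\ldots,X_n$ are \emph{negatively associated} if bounded non-decreasing functions of disjoint subfamilies always have non-positive covariance. Independent variables and samples drawn without replacement have this property.

\begin{theorem}\label{ratio}
Let $X_1,\ldots,X_n$ be negatively associated random variables with values in $[0,1]$, and let $S$ be their sum. Suppose that either
\begin{itemize}
\item[(i)] $B$ is a sum of $n$ independent Bernoulli variables with positive means $p_i\ge\EE[X_i]$, or
\item[(ii)] $B\sim\Bin(n,p)$ with $np\ge\EE[S]$.
\end{itemize}
Then the ratio $\EE[(S-k)_+]/\EE[(B-k)_+]$ is non-increasing in $k\in\{0,\ldots,n-1\}$. Furthermore, for every such $k$ with $\PP[S>k]>0$ and every convex non-decreasing $\varphi:\mathbb{R}\to\mathbb{R}$,
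\[ \EE[\varphi(S)\mid S>k]\le\EE[\varphi(B)\mid B>k]. \]
\end{theorem}

This gives a conditional form of Bentkus' inequality. It turns a lower bound on the tail at one point into lower bounds at all earlier points.

\begin{corollary}\label{local}
In case (ii) of Theorem \ref{ratio}, all integers $0\le k<j\le n$ satisfy
\[ \frac{\PP[S>k]}{\PP[B>k]}\ge\frac1e\cdot\frac{\PP[S\ge j]}{\PP[B\ge j]} . \]
\end{corollary}

Our last result concerns non-linear functions. Following Boucheron, Lugosi and Massart \cite{BLM}, a function $Z\ge0$ of independent random variables $\xi_1,\ldots,\xi_n$ is \emph{self-bounding} if for each $i$ there is a function $Z_i$ of $(\xi_j)_{j\ne i}$ such that, pointwise,
\[ 0\le Z-Z_i\le1\quad\text{and}\quad\sum_{i=1}^n(Z-Z_i)\le Z . \]
Examples include suprema of empirical processes indexed by $[0,1]$-valued functions, combinatorial entropies, and the length of a longest increasing subsequence.

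\begin{theorem}\label{selfb}
Let $Z$ be a real-valued self-bounding function with $\EE[Z]\le\mu$. For every real $t\ge0$ with $\PP[Z>t]>0$,
\[ \EE[Z\mid Z>t]\le\mu+\left(\int_0^1u^te^{\mu(1-u)}\,du\right)^{-1}. \]
Furthermore, when $t$ is an integer the right-hand side equals $\EE[Y\mid Y>t]$, where $Y\sim\Poi(\mu)$, and cannot be improved.
\end{theorem}

In particular, \eqref{pelbin} holds unchanged for every sum of $n$ negatively associated $[0,1]$-valued variables with mean at most $np$, and \eqref{pelpoi} holds for every self-bounding function with mean at most $\mu$, whenever the conditioning event has positive probability.

The three theorems are proved, independently of one another, in Sections \ref{sec:main}, \ref{sec:ratio} and \ref{sec:selfb}. Section \ref{sec:compare} compares them and shows that several natural strengthenings are false.

\section{Proof of Theorem \ref{main}}\label{sec:main}

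We represent a random variable $S$ by the point $(\PP[S>0],\EE[S_+])$ of the plane, and show by induction on the number of summands that this point stays below a convex curve. As in Bobkov's proof of the Gaussian isoperimetric inequality \cite{Bobkov}, the induction rests on a two-point inequality. Removing a summand moves the threshold by a non-integer amount, so we first extend the binomial curve to real parameters.

Fix $p\in(0,1)$ and put $q=1-p$. For $s\ge0$, let $G_s$ be a gamma random variable with shape $s$ and scale $1$, with $G_0=0$. Gamma variables within one expression are independent of each other and of everything else, even when their shapes agree. We use two standard facts. First, independent gamma variables of shapes $s,t>0$ can be written as $VG$ and $(1-V)G$, with $V\sim\Be(s,t)$ and $G\sim G_{s+t}$ independent. Second, the size-biased version of $G_s$ is $G_{s+1}$.

\begin{lemma}\label{gamma}
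If $W$ is integrable and $0<x\le1$, then
\[ x\,\PP[W+pG_x-qG_1>0]\le\EE[(W+pG_x)_+]-\EE[(W-qG_x)_+]\le x\,\PP[W+pG_1-qG_x>0]. \]
\end{lemma}
\begin{proof}
For real $z$ and $g\ge0$ we have
\[ (z+pg)_+-(z-qg)_+=g\int_0^1\ind\{z+(u-q)g>0\}\,du . \]
By size-biasing, the middle term of the lemma equals $x\,\PP[W+(U-q)G_{x+1}>0]$, with $U$ independent and uniform on $[0,1]$. The outer terms have the same form, with $U$ replaced by $\Be(x,1)$ and $\Be(1,x)$ respectively. The three distribution functions satisfy $u^x\ge u\ge1-(1-u)^x$, and the event is increasing in $U$.
\end{proof}

Define
\begin{align*}
A(\alpha,\beta)&=\PP[pG_\beta>qG_{\alpha+1}]=\PP[\Be(\alpha+1,\beta)<p], &&\alpha>-1,\ \beta>0,\\
T(\alpha,\beta)&=\EE[(pG_\beta-qG_\alpha)_+], &&\alpha\ge0,\ \beta\ge0 .
\end{align*}
We write $A_p$ and $T_p$ when the dependence on $p$ matters. The function $A$ decreases in $\alpha$ and increases in $\beta$. For $\alpha,\beta>0$ we have
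\begin{equation}\label{Tbeta}
T(\alpha,\beta)=(\alpha+\beta)\,\EE[(p-\Be(\alpha,\beta))_+].
\end{equation}
Lemma \ref{gamma} with $x=1$ and $W=pG_{\beta-1}-qG_\alpha$ gives
\begin{equation}\label{recursion}
T(\alpha,\beta)=A(\alpha,\beta)+T(\alpha+1,\beta-1),\quad\text{for }\alpha\ge0,\ \beta\ge1 .
\end{equation}
We take \eqref{recursion} as the definition of $T(\alpha,\beta)$ when $-1<\alpha<0$ and $\beta\ge1$.

The density of $\Be(\alpha+1,\beta-1)$ at $v$ is that of $\Be(\alpha+1,\beta)$ multiplied by $\frac{\beta-1}{(\alpha+\beta)(1-v)}$. So \eqref{Tbeta} and \eqref{recursion} show that, for $\alpha>-1$ and $\beta>1$,
\begin{equation}\label{Trep}
T(\alpha,\beta)=\EE\left[\left(1+(\beta-1)\frac{p-V}{1-V}\right)\ind\{V<p\}\right],\quad V\sim\Be(\alpha+1,\beta).
\end{equation}
For $B\sim\Bin(n,p)$ and $k\in\{0,\ldots,n-1\}$, the beta integral for binomial tails, together with \eqref{recursion} and $T(n,0)=0$, gives
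\begin{equation}\label{identify}
A(k,n-k)=\PP[B>k],\qquad T(k,n-k)=\sum_{j=k}^{n-1}\PP[B>j]=\EE[(B-k)_+].
\end{equation}

Now let $\alpha>0$ and $\beta>1$, and put
\[ w=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha+1)\Gamma(\beta)}\,p^\alpha q^{\beta-1}. \]
The incomplete beta function satisfies
\begin{equation}\label{contiguous}
A(\alpha-1,\beta)=A(\alpha,\beta)+qw,\qquad A(\alpha,\beta-1)=A(\alpha,\beta)-pw,
\end{equation}
because in each identity both sides vanish at $p=0$ and have the same derivative in $p$. We also have $\partial_pA(\alpha,\beta)=(\alpha+\beta)w$ and, by \eqref{Tbeta}, $\partial_pT(\alpha,\beta)=(\alpha+\beta)A(\alpha-1,\beta)$.

As $p$ increases from $0$ to $1$, the point $(A_p(\alpha,\beta),T_p(\alpha,\beta))$ therefore traces the graph of a continuous increasing function
\[ F_{\alpha,\beta}:[0,1]\to[0,\beta],\qquad F_{\alpha,\beta}(0)=0,\quad F_{\alpha,\beta}(1)=\beta . \]
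Its slope at the point with parameter $p$ is
\begin{equation}\label{slope}
\sigma=\frac{A(\alpha-1,\beta)}{w}=1+\frac{A(\alpha,\beta-1)}{w}
=1+(\beta-1)\int_0^1u^\alpha\left(\frac{1-pu}{1-p}\right)^{\beta-1}\frac{p\,du}{1-pu}.
\end{equation}
The integrand increases with $p$. Hence $F_{\alpha,\beta}$ is convex and has slope at least $1$.

For $0<\beta\le1$ we set $F_{\alpha,\beta}(a)=\beta a$. Then
\begin{equation}\label{below}
F_{\alpha,\beta}(A(\alpha,\beta))\le T(\alpha,\beta),\quad\text{for all }\alpha,\beta>0 .
\end{equation}
For $\beta>1$ this is an equality by definition. For $\beta\le1$ it is the first inequality of Lemma \ref{gamma} with $x=\beta$ and $W=-qG_\alpha$.

To compare curves with different parameters we use a case of the cut criterion of Karlin and Novikoff \cite{KarlinNovikoff}.

\begin{lemma}\label{cut}
Let $Y$ be a positive random variable with a density, and let $\psi$ be a function on $(0,\infty)$ such that $\{\psi>0\}$ is an interval. If $\EE[\psi(Y)]=\EE[Y\psi(Y)]=0$, then $\EE[Y^y\psi(Y)]\ge0$ for all $y\in[0,1]$.
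\end{lemma}
\begin{proof}
If the interval has empty interior, then $\psi(Y)=0$ almost surely. Otherwise let $u<v$ be its endpoints. Let $L$ be the affine function that agrees with $z^y$ at $u$ and $v$, or the constant $u^y$ if $v=\infty$. Since $z^y$ is concave and non-decreasing, $(z^y-L(z))\psi(z)\ge0$ for all $z>0$. Now take expectations and use $\EE[L(Y)\psi(Y)]=0$.
\end{proof}

\begin{lemma}\label{tangent}
Fix $\alpha>0$, $\beta>1$ and $p\in(0,1)$. Let $\ell$ be the tangent line of $F_{\alpha,\beta}$ at $A(\alpha,\beta)$. Then for all $x\in[0,1]$,
\[ T(\alpha-x,\beta)\le\ell\big(A(\alpha-x,\beta)\big)\quad\text{and}\quad T(\alpha,\beta-x)\le\ell\big(A(\alpha,\beta-x)\big). \]
\end{lemma}
\begin{proof}
Write $\ell(a)=\sigma a-c$. Convexity and $F_{\alpha,\beta}(0)=0$ give $c\ge0$.

Both inequalities are equalities at $x=0$. We claim that the same is true at $x=1$. For every real $z$, the memoryless property gives $\EE[(z+pG_1)_+]-z_+=p\,\PP[z+pG_1>0]$. Averaging over $z=pG_{\beta-1}-qG_\alpha$, we get
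\[ T(\alpha,\beta-1)=T(\alpha,\beta)-pA(\alpha-1,\beta)=T(\alpha,\beta)-\sigma pw . \]
By \eqref{recursion}, it follows that
\[ T(\alpha-1,\beta)=\sigma w+T(\alpha,\beta-1)=T(\alpha,\beta)+\sigma qw . \]
Comparing these two identities with \eqref{contiguous} proves the claim.

For the first inequality, \eqref{Trep} gives
\[ \ell\big(A(\alpha-x,\beta)\big)-T(\alpha-x,\beta)=\EE[\psi(\Be(\alpha+1-x,\beta))], \]
where
\[ \psi(v)=\sigma-1-(\beta-1)\frac{p-v}{1-v}-c\quad\text{for }v<p,\qquad\psi(v)=-c\quad\text{for }v\ge p . \]
This function increases on $(0,p)$ and is non-positive afterwards, so $\{\psi>0\}$ is an interval. The expectation is a positive multiple of $\EE[Y^{1-x}\psi(Y)]$ with $Y\sim\Be(\alpha,\beta)$, and it vanishes at $x=0$ and $x=1$. By Lemma \ref{cut} it is non-negative in between.

For the second inequality, conditioning on $G_{\beta-x}$ gives
\[ \ell\big(A(\alpha,\beta-x)\big)-T(\alpha,\beta-x)=\EE[\chi(pG_{\beta-x}/q)], \]
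where $\chi(\lambda)=\sigma\,\PP[G_{\alpha+1}<\lambda]-q\,\EE[(\lambda-G_\alpha)_+]-c$. We compute
\[ \chi'(\lambda)=\frac{\lambda^\alpha e^{-\lambda}}{\Gamma(\alpha+1)}\left(\sigma-q\alpha\int_0^1u^{\alpha-1}e^{\lambda(1-u)}\,du\right). \]
The last factor decreases in $\lambda$, so $\chi$ is unimodal and $\{\chi>0\}$ is an interval. The expectation is a positive multiple of $\EE[Y^{1-x}\chi(Y)]$ with $Y=pG_{\beta-1}/q$, and Lemma \ref{cut} applies again.
\end{proof}

\begin{corollary}\label{monotone}
For each $a\in[0,1]$, the value $F_{\alpha,\beta}(a)$ is non-decreasing in $\alpha>0$ and in $\beta>0$.
\end{corollary}
\begin{proof}
We may assume $0<a<1$. In the region $\alpha>0$, $\beta>1$, the equation $A_p(\alpha,\beta)=a$ defines $p$ as a smooth function of $(\alpha,\beta)$. Implicit differentiation gives
\[ \partial_\alpha F_{\alpha,\beta}(a)=\partial_\alpha T-\sigma\,\partial_\alpha A,\qquad
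\partial_\beta F_{\alpha,\beta}(a)=\partial_\beta T-\sigma\,\partial_\beta A, \]
where the derivatives on the right are taken at fixed $p$. The first inequality of Lemma \ref{tangent} says that
\[ T(\alpha,\beta)-T(\alpha-x,\beta)\ge\sigma\big(A(\alpha,\beta)-A(\alpha-x,\beta)\big). \]
Dividing by $x$ and letting $x\downarrow0$ shows that $\partial_\alpha F_{\alpha,\beta}(a)\ge0$. The second inequality of that lemma gives $\partial_\beta F_{\alpha,\beta}(a)\ge0$ in the same way. Finally, if $\beta\le1<\beta'$, then $F_{\alpha,\beta}(a)=\beta a\le a\le F_{\alpha,\beta'}(a)$.
\end{proof}

The next lemma is the two-point inequality. The region below a convex curve is in general not convex, so it is not enough to know that both points lie in it. Hypothesis (c) supplies the missing link between them.

\begin{lemma}\label{twopoint}
Let $\alpha>0$, $\beta>1$, $0<x\le1$ and $0\le a_0\le a_1\le1$. Let $t_0,t_1$ be real numbers such that
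\begin{itemize}
\item[(a)] $t_0\le F_{\alpha,\beta-x}(a_0)$;
\item[(b)] if $a_1<1$, then $\alpha>x$ and $t_1\le F_{\alpha-x,\beta}(a_1)$;
\item[(c)] $t_1\le t_0+xa_1$.
\end{itemize}
Then the segment joining $(a_0,t_0)$ and $(a_1,t_1)$ lies on or below the graph of $F_{\alpha,\beta}$.
\end{lemma}
\begin{proof}
If $a_0=1$, then (a) and (c) give $t_0,t_1\le\beta$. If $a_1=0$, they give $t_0,t_1\le0$. The lemma holds in both cases. If $0=a_0<a_1$, the hypotheses remain true when $a_0$ is slightly increased, and we can pass to the limit. So assume that $0<a_0<1$. Since $F_{\alpha,\beta}$ is convex, it suffices to find one tangent line that lies on or above both points.

For $p\in(0,1)$, put
\[ b_0=A(\alpha,\beta-x),\qquad b=A(\alpha,\beta),\qquad b_1=A(\alpha-x,\beta), \]
so that $0<b_0\le b\le b_1<1$. Let $\ell$ be the tangent line of $F_{\alpha,\beta}$ at $b$. We claim that
\begin{align}
&F_{\alpha,\beta-x}\le\ell\ \text{ on }[b_0,b],\label{I}\\
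&F_{\alpha-x,\beta}\le\ell\ \text{ on }[b,b_1],\quad\text{provided that }\alpha>x,\label{II}\\
&F_{\alpha,\beta-x}(b_0)+xb_1\le\ell(b_1).\label{III}
\end{align}
By convexity, \eqref{I} and \eqref{II} need only be checked at the endpoints. At $b_0$ and $b_1$ they follow from \eqref{below} and Lemma \ref{tangent}. At $b$ they follow from Corollary \ref{monotone}.

To prove \eqref{III}, apply the second inequality of Lemma \ref{gamma} with $1-x$ in place of $x$ and $W=pG_{\beta-1}-qG_\alpha$. Together with \eqref{recursion}, this gives
\[ T(\alpha,\beta-x)\le T(\alpha+1-x,\beta-1)+(1-x)b_1=T(\alpha-x,\beta)-xb_1, \]
the inequality being trivial when $x=1$. Now \eqref{III} follows from \eqref{below} and Lemma \ref{tangent}.

Choose $p$ so that $b_0=a_0$. Then $t_0\le\ell(a_0)$ by (a) and \eqref{I}. There are three cases.

If $a_1>b_1$, then (a), (c), \eqref{III} and $x\le1\le\sigma$ give
\[ t_1\le F_{\alpha,\beta-x}(b_0)+xa_1\le\ell(b_1)+x(a_1-b_1)\le\ell(a_1). \]

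If $b\le a_1\le b_1$, then $a_1<1$, and $t_1\le\ell(a_1)$ by (b) and \eqref{II}.

If $a_1<b$, decrease $p$ until $b=a_1$. For the new value of $p$ we have $b_0\le a_0\le a_1=b<1$. By (a), (b), \eqref{I} and \eqref{II}, both points lie on or below the new tangent line.
\end{proof}

We can now carry out the induction. Its conclusion does not involve the number of summands.

\begin{theorem}\label{general}
Let $\alpha,\beta>0$. Let $S$ be the sum of a constant and finitely many independent random variables, each with values in an interval of length at most $1$. If $\essinf S>-\alpha$ and $\esssup S\le\beta$, then
\[ \EE[S_+]\le F_{\alpha,\beta}\big(\PP[S>0]\big). \]
\end{theorem}
\begin{proof}
We use induction on the number of random summands, for all $\alpha$ and $\beta$ at once. The statement holds for constant $S$, since $F_{\alpha,\beta}(0)=0$ and $F_{\alpha,\beta}(1)=\beta$. It holds for $\beta\le1$, since $S_+\le\beta\,\ind\{S>0\}$.

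Let $\beta>1$ and write $S=S'+X$, where $X$ is the last summand. For $u$ in the interval $J=[\essinf X,\esssup X]$, put
\[ Q(u)=\big(\PP[S'+u>0],\ \EE[(S'+u)_+]\big). \]
By independence, $(\PP[S>0],\EE[S_+])=\EE[Q(X)]$. This point belongs to the convex hull of $Q(J)$, and hence, by Carath\'eodory's theorem, to a possibly degenerate triangle with vertices in $Q(J)$. It therefore lies on or vertically below a side of that triangle. So it suffices to show that for any $u_0\le u_1$ in $J$, the segment joining $(a_0,t_0)=Q(u_0)$ and $(a_1,t_1)=Q(u_1)$ lies on or below the graph of $F_{\alpha,\beta}$.

Put $x=u_1-u_0\in[0,1]$. Essential infima and suprema are additive for independent variables. Hence
\begin{align*}
\essinf(S'+u_0)&>-\alpha, &\esssup(S'+u_0)&\le\beta-x,\\
\essinf(S'+u_1)&>-(\alpha-x), &\esssup(S'+u_1)&\le\beta .
\end{align*}
If $x=0$, the induction hypothesis finishes the proof. If $x>0$, we apply Lemma \ref{twopoint}. Clearly $a_0\le a_1$, and (a) is the induction hypothesis for $S'+u_0$. If $a_1<1$, then $\essinf(S'+u_1)\le0$, so $\alpha>x$, and (b) is the induction hypothesis for $S'+u_1$. Finally, (c) follows from the pointwise bound
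\[ (S'+u_1)_+-(S'+u_0)_+\le x\,\ind\{S'+u_1>0\}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (First statement)]
Suppose first that $B\sim\Bin(n,p)$. Put $\beta=n-k$ and $a=\PP[S>k]$, and fix $p'\in(p,1)$. By \eqref{identify}, we have $a\le A_p(k,\beta)<A_{p'}(\alpha,\beta)$ for all $\alpha>k$ close enough to $k$. The quotient $F_{\alpha,\beta}(a)/a$ is non-decreasing in $a$, by convexity. So Theorem \ref{general}, applied to $S-k$, and \eqref{below} give
\[ \EE[S-k\mid S>k]\le\frac{F_{\alpha,\beta}(a)}{a}\le\frac{T_{p'}(\alpha,\beta)}{A_{p'}(\alpha,\beta)} . \]
Let $\alpha\downarrow k$ and then $p'\downarrow p$. By \eqref{identify}, the right-hand side tends to $\EE[B-k\mid B>k]$.

Now suppose that $B\sim\Poi(\mu)$, and fix $\mu'>\mu$. For large $N$ we have $\PP[S>k]\le\PP[\Bin(N,\mu'/N)>k]$. Add $N-n$ zero summands to $S$ and apply the binomial case. Then let $N\to\infty$ and $\mu'\downarrow\mu$.
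\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (Second statement)]
The hypothesis implies $\PP[S>k]>0$. If we had $\PP[S>k]<\PP[B>k]$, then the first statement and \eqref{quotient} would give $\EE[(S-k)_+]<\EE[(B-k)_+]$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{ratio}}\label{sec:ratio}

As in \cite{Pelekis}, we relate a sum of $n$ terms at one threshold to sums of $n-1$ terms at the preceding threshold. The following inequality replaces the exact relation available for Bernoulli summands.

\begin{lemma}\label{delete}
Let $x\in[0,1]^n$, let $z=x_1+\cdots+x_n$, and let $k\in\{0,\ldots,n-1\}$. Then
\[ \sum_{i=1}^n(z-x_i-k)_+\le(n-k-1)(z-k)_++k\,(z-k-1)_+, \]
with equality whenever $z$ is an integer.
\end{lemma}
\begin{proof}
Both sides vanish if $z\le k$, and both equal $(n-1)z-nk$ if $z\ge k+1$. On the polytope $\{x\in[0,1]^n:k\le z\le k+1\}$, the left-hand side is convex and the right-hand side is affine. A vertex of this polytope either is a vertex of the cube or satisfies $z\in\{k,k+1\}$. So $z$ is an integer at every vertex, and the two sides agree there.
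\end{proof}

For the rest of the section, put
\[ L(u)=\EE[(S-u)_+],\qquad M(u)=\EE[(B-u)_+],\qquad r(k)=L(k)/M(k). \]

\begin{proof}[Proof of Theorem \ref{ratio} (First statement)]
We treat case (i) by induction on $n$. There is nothing to prove for $n=1$. Let $n\ge2$ and $0\le k\le n-2$. Define $L_i$, $M_i$ and $r_i$ like $L$, $M$ and $r$, with the $i$-th summand deleted from both $S$ and $B$.

The function $g(s)=(s-k)_+-(s-k-1)_+$ is non-negative and non-decreasing. By convexity,
\[ (S-k-1)_+\le(S-X_i-k-1)_++X_i\,g(S-X_i). \]
Negative association gives $\EE[X_i\,g(S-X_i)]\le p_i\,\EE[g(S-X_i)]$, and therefore
\[ L(k+1)\le(1-p_i)L_i(k+1)+p_iL_i(k). \]
The same relation holds with equality for $M$ and $M_i$. The induction hypothesis gives $L_i(k+1)\le r_i(k)M_i(k+1)$; when $k=n-2$, both sides are zero. Hence $L(k+1)\le r_i(k)M(k+1)$, that is,
\begin{equation}\label{interlace}
r(k+1)\le r_i(k),\quad\text{for every } i .
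\end{equation}
We now use the equality case of Lemma \ref{delete} for $B$, then \eqref{interlace}, and then Lemma \ref{delete} for $S$:
\begin{align*}
r(k+1)\big((n-k-1)M(k)+kM(k+1)\big)&=r(k+1)\sum_iM_i(k)\le\sum_iL_i(k)\\
&\le(n-k-1)L(k)+kL(k+1).
\end{align*}
The term $kL(k+1)$ appears on both sides. Cancelling it and dividing by $(n-k-1)M(k)>0$ gives $r(k+1)\le r(k)$.

In case (ii) we may assume $np>\EE[S]$, by continuity in $p$. Choose $p_i\in(0,1]$ with $p_i\ge\EE[X_i]$ and $\sum_ip_i=np$. Let $B_i$ be independent Bernoulli variables with these means. Case (i) compares $S$ with $\sum_iB_i$.

If the $p_i$ are not all equal to $p$, pick $i,j$ with $p_i<p<p_j$. Exchange $B_i$ and $B_j$ according to an independent coin, biased so that the new means are $p$ and $p_i+p_j-p$. The sum does not change. The new pair has negative covariance, since $p_ip_j<p(p_i+p_j-p)$, and for two $\{0,1\}$-valued variables this implies negative association. A union of independent negatively associated families is negatively associated \cite{JoagDevProschan}. So case (i) compares $\sum_iB_i$ with a sum of \emph{independent} Bernoulli variables having the new means.

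After at most $n-1$ such steps we reach $\Bin(n,p)$. Thus $r$ is a product of non-negative non-increasing sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ratio} (Second statement)]
By the first statement, $L(u)\le r(k)M(u)$ for all integers $u\ge k$. This extends to all real $u\ge k$, because $L$ is convex and $M$ is affine between consecutive integers. Moreover,
\[ \PP[S>k]\ge L(k)-L(k+1)\ge r(k)\big(M(k)-M(k+1)\big)=r(k)\,\PP[B>k]. \]
Since $r(k)>0$, we conclude that
\[ \EE[(S-u)_+\mid S>k]\le\EE[(B-u)_+\mid B>k],\quad\text{for all }u\ge k . \]
For $z\ge k$, a convex non-decreasing function can be written as $\varphi(z)=\varphi(k)+\int(z-u)_+\,\nu(du)$, with $\nu$ a positive measure on $[k,\infty)$. Integrating the last inequality against $\nu$ completes the proof.
\end{proof}

The corollary follows by the standard passage from convex domination to log-concave tails (see \cite{Pinelis,Bentkus}), which we include.

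\begin{proof}[Proof of Corollary \ref{local}]
We may assume that $\PP[S>k]>0$ and $j\ge k+2$. The sequence $H(i)=\PP[B\ge i\mid B>k]$, $i\in\mathbb{Z}$, is log-concave, since it is the tail of a log-concave mass function. With $\rho=H(j)/H(j-1)\in(0,1)$, it follows that $H(i)\le H(j)\rho^{i-j}$ for all $i$. For every positive integer $d$, Theorem \ref{ratio} with $\varphi(z)=(z-j+d)_+$ gives
\[ d\,\PP[S\ge j\mid S>k]\le\sum_{i>j-d}H(i)\le\frac{H(j)}{\rho^{d-1}(1-\rho)} . \]
Choose $d$ with $1-1/d\le\rho<d/(d+1)$. The function $u^{d-1}(1-u)$ decreases on $[1-1/d,1]$, so $d\rho^{d-1}(1-\rho)\ge(d/(d+1))^d>1/e$. Hence $\PP[S\ge j\mid S>k]\le eH(j)$, which is the assertion.
\end{proof}

\section{Proof of Theorem \ref{selfb}}\label{sec:selfb}

We combine a covariance bound with a solution of the Chen--Stein equation (see \cite{BHJ}) extended to real arguments. Note that $Z$ is bounded, since changing one variable changes it by at most $1$.

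\begin{lemma}\label{cov}
If $Z$ is self-bounding and $g$ is bounded and non-decreasing, then
\[ \mathrm{Cov}(Z,g(Z))\le\sum_{i=1}^n\EE[g(Z)-g(Z_i)]. \]
\end{lemma}
\begin{proof}
Let $\EE_i$ denote conditional expectation given $\xi_1,\ldots,\xi_i$, and put $\Delta_i=\EE_i[Z]-\EE_{i-1}[Z]$. The operators $\EE_i$ and $\EE_{i-1}$ agree on functions that do not depend on $\xi_i$. Therefore
\[ \Delta_i=\EE_i[Z-Z_i]-\EE_{i-1}[Z-Z_i]\le1\quad\text{and}\quad\EE[\Delta_i\,g(Z_i)]=0 . \]
It follows that $\mathrm{Cov}(Z,g(Z))=\sum_i\EE[\Delta_i(g(Z)-g(Z_i))]$. Since $g(Z)\ge g(Z_i)$, we may bound each $\Delta_i$ by $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{selfb} (First statement)]
For $z>-1$, put $R(z)=\int_0^1u^ze^{\mu(1-u)}\,du$. This function is positive, decreasing and convex. Integrating the derivative of $u^ze^{\mu(1-u)}$ over $[0,1]$ gives
\[ zR(z-1)-\mu R(z)=1,\quad\text{for }z>0 . \]
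So $h(z)=1-R(z)/R(t)$ is increasing and concave, vanishes at $t$, and satisfies
\begin{equation}\label{stein}
zh(z-1)-\mu h(z)=z-\mu-\frac1{R(t)},\quad\text{for }z>0 .
\end{equation}
Let $g(z)=h(z)$ for $z>t$ and $g(z)=0$ otherwise. When $Z\le t$, we have $g(Z)=g(Z_i)=0$. When $Z>t$, the inequality $g\ge h$ and the concavity of $h$ give
\[ g(Z)-g(Z_i)\le h(Z)-h(Z_i)\le(Z-Z_i)\big(h(Z)-h(Z-1)\big). \]
Sum over $i$ and use $\sum_i(Z-Z_i)\le Z$. Since $\EE[Z]\le\mu$ and $g\ge0$, Lemma \ref{cov} yields
\[ \EE\big[(Z-\mu)h(Z)\,\ind\{Z>t\}\big]\le\mathrm{Cov}(Z,g(Z))\le\EE\big[Z\big(h(Z)-h(Z-1)\big)\ind\{Z>t\}\big]. \]
By \eqref{stein}, this rearranges to $\EE\big[(Z-\mu-1/R(t))\,\ind\{Z>t\}\big]\le0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{selfb} (Second statement)]
For integer $t$, the gamma integral for Poisson tails gives $R(t)=\PP[Y>t]/(\mu\,\PP[Y=t])$. Hence
\[ \mu+\frac1{R(t)}=\mu\,\frac{\PP[Y\ge t]}{\PP[Y>t]}=\EE[Y\mid Y>t]. \]
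The variables $\Bin(n,\mu/n)$ are self-bounding with mean $\mu$, and their tail conditional expectations tend to this value as $n\to\infty$.
\end{proof}

\section{Comparisons}\label{sec:compare}

For independent summands, Theorems \ref{main} and \ref{ratio} offer two choices of the binomial parameter: the solution $p$ of $\PP[\Bin(n,p)>k]=\PP[S>k]$, and $p=\EE[S]/n$. The first can be much smaller than the second, but it does not control all convex functions. Take $n=5$, $k=2$ and $S=\frac23\Bin(5,\varepsilon)$, and let $\varepsilon\to0$. The second parameter is $2\varepsilon/3$. The first has order $\varepsilon^{4/3}$, because $\PP[S>2]$ has order $\varepsilon^4$. With the first choice, $\EE[(B-3)_+]$ has order $\varepsilon^{16/3}$, whereas $\EE[(S-3)_+]=\varepsilon^5/3$. So the hypothesis of Theorem \ref{main} does not imply the second statement of Theorem \ref{ratio}.

The bounds in \cite{Pelekis} are stated for events of the form $\{B\ge k\}$. For real-valued sums the strict inequality matters. Let $B\sim\Bin(n,p)$, $1\le k\le n-1$ and $S=(1-\delta)B$ with $\delta>0$ small. Then $\{S\ge k\}=\{B>k\}$, and so
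\[ \EE[S\mid S\ge k]=(1-\delta)\,\EE[B\mid B>k]>\EE[B\mid B\ge k], \]
although $S\le B$.

Next we compare our results with \eqref{hoeffding}, which is valid whenever each $X_i\in[0,1]$ has conditional mean $p$ given the preceding variables. Neither Theorem \ref{main} nor Theorem \ref{ratio} extends to that setting. Take $n=4m$, $k=3m$ and $p=1/2$. Let the first $2m$ variables be independent fair bits. If they all equal $1$, let the remaining $2m$ variables be fresh fair bits; otherwise let them all equal $1/2$. Then $\EE[S]=\EE[B]$ and $\PP[S>k]\le\PP[B>k]$. But with $N\sim\Bin(2m,1/2)$,
\[ \EE[S-k\mid S>k]=\EE[N-m\mid N>m]=(1+o(1))\sqrt{m/\pi}, \]
while \eqref{pelbin} gives $\EE[B-k\mid B>k]<3/2$. Thus the conditional inequalities cannot be deduced from \eqref{hoeffding}, or from the bounds on exponential moments that follow from it.

Two questions remain. Theorems \ref{selfb} and \ref{general} give bounds at non-integer thresholds, but we do not claim that they are optimal there. We also do not know whether the Poisson case of Theorem \ref{main} holds for all real-valued self-bounding functions.

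\end{document}
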